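\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\A}{\ten{A}}
\newcommand{\B}{\ten{B}}
\newcommand{\D}{\ten{D}}
\newcommand{\G}{\ten{G}}
\newcommand{\HH}{\ten{H}}
\newcommand{\I}{\ten{I}}
\newcommand{\LL}{\ten{L}}
\newcommand{\Sp}{\ten{S}}
\newcommand{\U}{\ten{U}}
\newcommand{\V}{\ten{V}}
\newcommand{\X}{\ten{X}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\PO}{\ten{P}_{\Omega}}
\newcommand{\PT}{\ten{P}_{T}}
\newcommand{\PTo}{\ten{P}_{T^\bot}}
\newcommand{\eijk}{\mathfrak{e}_{ijk}}
\newcommand{\ei}{\mathring{\mathfrak{e}}_i}
\newcommand{\ej}{\mathring{\mathfrak{e}}_j}
\newcommand{\none}{n_{(1)}}
\newcommand{\ntwo}{n_{(2)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n_1\times n_2\times n_3}}
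\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Tensor Robust Principal Component Analysis without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the exact recovery theorem of Lu, Feng, Chen, Liu, Lin and Yan for Tensor Robust Principal Component Analysis (TRPCA). The theorem says that a convex program separates an incoherent tensor of low tubal rank from errors on a constant fraction of randomly located entries. We give a short proof that constructs no dual certificate. We first reduce recovery to one inequality between norms. We then generate the random support as the positions of the largest entries of a Gaussian tensor, after which the inequality follows from three textbook facts about Gaussian vectors. The proof also removes one logarithmic factor from the rank condition, and it covers all errors on the random support simultaneously. The guarantee for matrix RPCA is the case of one frontal slice.
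\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) fits a low-dimensional subspace to data, and a few large errors can ruin the fit. Robust PCA (RPCA) models such errors explicitly, writing the data matrix as a low-rank matrix plus a sparse one. Cand\`es, Li, Ma and Wright \cite{CLMW} proved that convex optimization recovers both terms. For an $n\times n$ matrix with incoherence parameter $\mu$, their theorem allows rank of order $n/(\mu\log^2 n)$ and a constant fraction of errors at random positions.

Color images and videos have three indices rather than two. Using the t-product of Kilmer and Martin \cite{KM}, Lu et al.\ \cite{Lu} defined a tensor nuclear norm for such data. Given $\X=\LL_0+\Sp_0\in\Rn$, their Tensor RPCA (TRPCA) program is
\begin{equation}\label{trpca}
\min_{\LL,\Sp}\ \norm{\LL}_*+\lambda\norm{\Sp}_1\quad\text{s.t.}\quad\X=\LL+\Sp,
\qquad\text{where }\lambda=\frac{1}{\sqrt{\max(n_1,n_2)\,n_3}}.
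\end{equation}
Their main result \cite[Theorem 4.1]{Lu} extends the guarantee of \cite{CLMW} to (\ref{trpca}).

The proofs in \cite{CLMW,Lu} build a dual certificate in two parts. One part comes from the golfing scheme of Gross \cite{Gross} and needs three concentration estimates for sampling operators. The other is a Neumann series, which is controlled by a net argument and a bound on sparse random sign arrays. This analysis assumes a Bernoulli support and random signs, so further reductions are needed to reach a uniform support and fixed signs. For matrices, Chen et al.\ \cite{CJSC} and Li \cite{Li} gave variants that also allow missing entries. Both retain golfing and the derandomization of signs. The first has more logarithmic factors, and the second uses a different $\lambda$. Golfing is still used in recent work on robust tensor recovery \cite{ZZQH}. Deterministic certificates avoid it \cite{HKZ,CJSC}, but they tolerate only a fraction of errors that decreases with the rank.

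It is natural to ask whether the theorem can be proved without this construction. We show that it can. Let $T$ be the usual tangent space at $\LL_0$, and let $\Omega$ be the set of corrupted positions. Recovery follows at once if
\begin{equation}\label{key}
\norm{\PO\HH}_1\le\frac15\Big(\norm{\HH}_1+\lambda^{-1}\norm{\PTo\HH}_*\Big)\qquad\text{for all }\HH\in\Rn .
\end{equation}
To prove (\ref{key}), we take $\Omega$ to be the positions of the largest entries of a Gaussian tensor $\G$. Conditioning on $\Omega$ then reduces the problem to bounding $\norm{\PT\G}_\infty$ and $\lambda\norm{\G}$, and both bounds are routine.

The closest earlier argument that we know is due to Gong, Lai and Ma \cite{GLM}. To study local optimality in a factorized matrix model, they bound $\norm{\PO H}_1/\norm{H}_1$ for $H\in T$. They use generic chaining, and need an error fraction $O(1/\log n)$ and rank $O(\sqrt{n/\mu}/\log n)$. Inequality (\ref{key}) extends such a bound from $T$ to the whole space.

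Several of our ingredients are older. Inequality (\ref{key}) is a condition of null space type, as used in sparse recovery \cite{DH}. Removing absolute values by a comparison theorem, and then projecting the random vector before taking its $\ell_\infty$-norm, is the method of Talagrand \cite{Tal90} and Cohen and Peng \cite{CP} for sampling subspaces of $\ell_1$. Comparison arguments are also standard for error bounds in low-rank estimation with the absolute loss \cite{EvdG}. The factor $1/\sqrt{\log(1/\rho)}$ gained by a random set of density $\rho$ is known from the study of random coordinate projections \cite{Tal98,MV}. Lemma \ref{lem_subset} is a form of this principle, which we prove directly.

This paper makes two contributions.
\begin{enumerate}[1.]
\item We prove \cite[Theorem 4.1]{Lu} in full, with the same $\lambda$, rectangular slices, a uniform support and arbitrary signs. The proof uses no golfing, operator inversion, matrix Bernstein inequality, Bernoulli model or derandomization.
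\item The same proof replaces $\log^2$ by $\log$ in the rank condition, and allows the errors to be chosen after their positions are known. For the related problem of matrix completion, bounds with a single logarithm were recently obtained in \cite{Hariri,Yan}. We do not use those results.
\end{enumerate}

Section \ref{sec_not} fixes notation and states the Gaussian facts, and Section \ref{sec_tnn} recalls the tensor nuclear norm. Section \ref{sec_main} states the theorem and derives it from two key lemmas, which are proved in Section \ref{sec_lem}. Section \ref{sec_con} concludes. The appendix concerns only the degenerate case $\LL_0=0$.

\section{Notations and Preliminaries}\label{sec_not}

\subsection{Notations}

Script letters denote real 3-way tensors, and $A^{(k)}$ is the $k$-th frontal slice of $\A$. The inner product and the norms $\norm{\cdot}_p$ and $\norm{\cdot}_F$ are entrywise. For matrices, $\ip{A}{B}=\operatorname{Tr}(A^*B)$, the spectral norm is $\norm{A}$, and the nuclear norm is $\norm{A}_*$. We write
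\[
\none=\max(n_1,n_2),\quad \ntwo=\min(n_1,n_2),\quad d=n_1n_2n_3,\quad N=\none n_3,\quad \lambda=N^{-1/2}.
\]
Logarithms are natural, and we assume $N\ge2$.

The tensor $\eijk\in\Rn$ has a single nonzero entry, equal to 1, at $(i,j,k)$. The column tensor $\ei$, of size $n_1\times1\times n_3$ or $n_2\times1\times n_3$, has its single 1 at $(i,1,1)$. The projection $\PO$ sets all entries outside $\Omega$ to zero.

\subsection{T-product and T-SVD}

Let $\omega=\exp(-2\pi\sqrt{-1}/n_3)$. The Fourier slices of $\A$ are $\bar A^{(k)}=\sum_{l=1}^{n_3}\omega^{(k-1)(l-1)}A^{(l)}$, and $\bar A$ is the block diagonal matrix with blocks $\bar A^{(1)},\dots,\bar A^{(n_3)}$. Parseval's identity reads
\begin{equation}\label{parseval}
\ip{\A}{\B}=\frac1{n_3}\ip{\bar A}{\bar B}.
\end{equation}
The t-product $\A*\B$, the transpose $\A^*$ and the identity $\I$ are the real tensors whose block diagonal matrices are $\bar A\bar B$, $\bar A^*$ and $I$.

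\begin{defn}\textbf{(Tubal rank and skinny t-SVD)} \cite{KM,Lu}
The tubal rank of $\LL_0\in\Rn$ is $r=\max_k\operatorname{rank}\bar L_0^{(k)}$. A skinny t-SVD is a factorization $\LL_0=\U*\D*\V^*$ in which $\U\in\R^{n_1\times r\times n_3}$ and $\V\in\R^{n_2\times r\times n_3}$ satisfy $\U^**\U=\V^**\V=\I$, and $\bar D$ is diagonal and nonnegative.
\end{defn}

We fix such a factorization and set
\[
\PTo\Z=(\I-\U*\U^*)*\Z*(\I-\V*\V^*),\qquad \PT\Z=\Z-\PTo\Z .
\]
By (\ref{parseval}), these are complementary orthogonal projections on $\Rn$. If $r=0$, then $\PT=0$ and $\U*\V^*=0$.

\subsection{Gaussian Vectors}

Let $g\in\R^d$ have independent standard normal entries. The Gaussian width of a nonempty compact set $K\subset\R^d$ is $w(K)=\E\sup_{h\in K}\ip{g}{h}$. We quote three standard results.
\begin{enumerate}[(G1)]
\item \emph{Concentration} \cite[Theorem 5.5]{BLM}. If $f:\R^d\to\R$ is $R$-Lipschitz for the Euclidean norm, then $\E e^{s(f(g)-\E f(g))}\le e^{s^2R^2/2}$ for all real $s$.
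\item \emph{Sudakov--Fernique inequality} \cite[Theorem 7.2.11]{Ver}. If two centered Gaussian processes satisfy $\E(X_h-X_{h'})^2\le\E(Y_h-Y_{h'})^2$ for all $h,h'$, then $\E\sup_hX_h\le\E\sup_hY_h$.
\item \emph{Norm of a Gaussian matrix} \cite[Theorem 7.3.1]{Ver}. An $n_1\times n_2$ matrix with independent standard normal entries has expected spectral norm at most $\sqrt{n_1}+\sqrt{n_2}$.
\end{enumerate}
If $f_1,\dots,f_M$ are $R$-Lipschitz, then applying (G1) to $e^{s\E\max_if_i(g)}\le\sum_i\E e^{sf_i(g)}$ and optimizing over $s>0$ gives the usual maximal inequality
\begin{equation}\label{max}
\E\max_if_i(g)\le\max_i\E f_i(g)+R\sqrt{2\log M}.
\end{equation}

\section{Tensor Nuclear Norm}\label{sec_tnn}

\begin{defn}\textbf{(Tensor spectral and nuclear norms)} \cite{Lu}
For $\A\in\Rn$, let $\norm{\A}=\norm{\bar A}=\max_k\norm{\bar A^{(k)}}$ and $\norm{\A}_*=\frac1{n_3}\norm{\bar A}_*$.
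\end{defn}

Matrix duality and (\ref{parseval}) give $|\ip{\A}{\B}|\le\norm{\A}\norm{\B}_*$. We also need the familiar subgradient inequality.

\begin{lemma}\label{lem_sub}
For every $\HH\in\Rn$, we have $\norm{\LL_0+\HH}_*\ge\norm{\LL_0}_*+\ip{\U*\V^*}{\HH}+\norm{\PTo\HH}_*$.
\end{lemma}

\begin{proof}
Let $U_1D_1V_1^*$ be a skinny SVD of $Q=(I-\bar U\bar U^*)\bar H(I-\bar V\bar V^*)$. The columns of $U_1$ are orthogonal to those of $\bar U$, and the columns of $V_1$ are orthogonal to those of $\bar V$. Hence $Y=\bar U\bar V^*+U_1V_1^*$ satisfies $\norm{Y}\le1$, and
\[
\norm{\bar L_0+\bar H}_*\ge\operatorname{Re}\ip{Y}{\bar L_0+\bar H}=\norm{\bar L_0}_*+\operatorname{Re}\ip{\bar U\bar V^*}{\bar H}+\norm{Q}_* .
\]
Divide by $n_3$ and use (\ref{parseval}).
\end{proof}

\section{Exact Recovery Guarantee of TRPCA}\label{sec_main}

\subsection{Tensor Incoherence Conditions}

\begin{defn}\textbf{(Tensor incoherence)} \cite{Lu}
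The tensor $\LL_0$ is incoherent with parameter $\mu>0$ if
\begin{equation}\label{inc}
\max_i\norm{\U^**\ei}_F^2\le\frac{\mu r}{n_1n_3},\qquad
\max_j\norm{\V^**\ej}_F^2\le\frac{\mu r}{n_2n_3},\qquad
\norm{\U*\V^*}_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}.
\end{equation}
\end{defn}

We use these conditions only through the following consequences.

\begin{lemma}\label{lem_inc}
Assume (\ref{inc}) and let $\theta=\mu r/(\ntwo n_3)$. Then
\begin{enumerate}[(a)]
\item $\norm{\U*\V^*}_\infty\le\lambda\sqrt\theta$;
\item $\norm{\PT\eijk}_F^2\le2\theta$ for all $i,j,k$;
\item $1/\none\le\theta$ if $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates the third condition in (\ref{inc}).

For (b), the two terms of $\PT\Z=\U*\U^**\Z+(\I-\U*\U^*)*\Z*\V*\V^*$ are orthogonal, so $\norm{\PT\Z}_F^2\le\norm{\U^**\Z}_F^2+\norm{\Z*\V}_F^2$. Each Fourier slice of $\eijk$ is the matrix unit $e_ie_j^\top$ times a scalar of modulus one. For $\Z=\eijk$, the bound therefore equals $\norm{\U^**\ei}_F^2+\norm{\V^**\ej}_F^2\le2\theta$.

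For (c), we have $r=\norm{\U}_F^2=\sum_i\norm{\U^**\ei}_F^2\le\mu r/n_3=\ntwo\theta$.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm_main}
There is a universal constant $\rho_s>0$ with the following property. Let $\LL_0\in\Rn$ have tubal rank $r$ and satisfy (\ref{inc}). Let $\Omega$ be a uniformly random set of $m$ positions. Assume that
\begin{equation}\label{cond}
r\le\frac{\ntwo n_3}{6\mu\log(\none n_3)}\qquad\text{and}\qquad m\le\rho_sn_1n_2n_3 .
\end{equation}
Then, with probability at least $1-(\none n_3)^{-12}$, the following holds for every $\Sp_0$ supported in $\Omega$: the pair $(\LL_0,\Sp_0)$ is the unique minimizer of (\ref{trpca}) with $\X=\LL_0+\Sp_0$.
\end{thm}

Theorem 4.1 of \cite{Lu} fixes the signs of $\Sp_0$ in advance, assumes $r\le\rho_r\ntwo n_3/(\mu\log^2N)$ and $m\le\rho_sd$, and asserts recovery with probability at least $1-c_1N^{-c_2}$. Since $\log N\ge\log2>2/3$, it follows from Theorem \ref{thm_main} with $\rho_r=1/9$, $c_1=1$ and $c_2=12$. Taking $n_3=1$ gives \cite[Theorem 1.1]{CLMW}.

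\subsection{Proof of Theorem \ref{thm_main}}

The rank condition in (\ref{cond}) says that
\begin{equation}\label{theta}
\theta\le\frac1{6\log N}<\frac14 .
\end{equation}
We give names to the norm on the right of (\ref{key}) and to its unit ball:
\[
\norm{\HH}_\diamond=\norm{\HH}_1+\lambda^{-1}\norm{\PTo\HH}_*,\qquad
K_\diamond=\{\HH\in\Rn:\norm{\HH}_\diamond\le1\}.
\]
Neither depends on $\Omega$. The first step is deterministic.

\begin{lemma}\label{lem_opt}
Assume (\ref{inc}) and (\ref{theta}). If $\Omega$ satisfies (\ref{key}), then $(\LL_0,\Sp_0)$ is the unique minimizer of (\ref{trpca}) for every $\Sp_0$ supported in $\Omega$.
\end{lemma}

\begin{proof}
Any other feasible pair is $(\LL_0+\HH,\Sp_0-\HH)$ with $\HH\ne0$. Lemmas \ref{lem_sub} and \ref{lem_inc}(a) give
\[
\norm{\LL_0+\HH}_*-\norm{\LL_0}_*\ge\norm{\PTo\HH}_*-\tfrac\lambda2\norm{\HH}_1 .
\]
Since $\Sp_0$ vanishes outside $\Omega$, the triangle inequality gives
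\[
\norm{\Sp_0-\HH}_1-\norm{\Sp_0}_1\ge\norm{\HH}_1-2\norm{\PO\HH}_1 .
\]
So the objective increases by at least $\frac\lambda2\norm{\HH}_\diamond-2\lambda\norm{\PO\HH}_1\ge\frac{\lambda}{10}\norm{\HH}_\diamond>0$.
\end{proof}

It remains to bound $\norm{\PO\HH}_1$ on $K_\diamond$. This takes two key lemmas, the first of which does not involve tensors. Let $\gamma_q$ be the expected maximum of $q$ independent standard normal variables. Then $\gamma_q>0$ for $q\ge2$, and $\gamma_q\to\infty$ as $q\to\infty$.

\begin{lemma}\label{lem_subset}
Let $K\subset\R^d$ be nonempty and compact, with $\norm{h}_1\le1$ and $\norm{h}_2\le R$ for all $h\in K$. Let $q\ge2$ be an integer, and let $\Omega$ be a uniformly random set of $m\le d/q$ coordinates. For every $t>0$, with probability at least $1-e^{-t^2/(2R^2)}$,
\[
\sup_{h\in K}\ \sum_{a\in\Omega}|h_a|\le\frac1q+\frac{w(K)+t}{\gamma_q}.
\]
\end{lemma}

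\begin{lemma}\label{lem_width}
Assume (\ref{inc}) and (\ref{theta}). Then $\norm{\HH}_F\le(\log N)^{-1/2}$ for all $\HH\in K_\diamond$, and $w(K_\diamond)\le C_0$ for a universal constant $C_0$.
\end{lemma}

Fix an integer $q$ so large that $1/q+(C_0+5)/\gamma_q\le1/5$, and set $\rho_s=1/q$. Apply Lemma \ref{lem_subset} to $K_\diamond$ with $R=(\log N)^{-1/2}$ and $t=5$. It shows that (\ref{key}) holds with probability at least $1-N^{-25/2}$. Lemma \ref{lem_opt} now gives Theorem \ref{thm_main}.\hfill$\square$

\section{Proofs of the Key Lemmas}\label{sec_lem}

\subsection{Proof of Lemma \ref{lem_subset}}

\begin{proof}
We may assume $m\ge1$. Draw a standard Gaussian vector $g\in\R^d$, and let $\Omega$ be the positions of its $m$ largest entries, ordered by signed value. This set has the required uniform distribution.

\textit{Step 1: Conditioning.} By permutation symmetry, $\E[g_a\mid\Omega]$ depends only on whether $a\in\Omega$. It has mean zero, so for some constant $\alpha$,
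\[
\E[g_a\mid\Omega]=\alpha\Big(1_{a\in\Omega}-\frac md\Big).
\]
Choose $m$ disjoint blocks of $q$ coordinates. The sum of the $m$ largest entries of $g$ is at least the sum of the $m$ block maxima. Taking expectations gives $m\alpha(1-m/d)\ge m\gamma_q$, and hence $\alpha\ge\gamma_q$.

Define $f(x)=\sup_{h\in K}\sum_ax_a|h_a|$ and $F=\E[f(g)\mid\Omega]$. For every value of $\Omega$ and every $h\in K$,
\begin{equation}\label{coupling}
\sum_{a\in\Omega}|h_a|=\frac md\norm{h}_1+\frac1\alpha\sum_a\E[g_a\mid\Omega]\,|h_a|\le\frac1q+\frac F\alpha .
\end{equation}

\textit{Step 2: Comparison and concentration.} Since $\big||h_a|-|h'_a|\big|\le|h_a-h'_a|$, fact (G2) gives $\E f(g)\le w(K)$. The function $f$ is $R$-Lipschitz. By Jensen's inequality and (G1), for $s>0$,
\[
\E e^{s(F-w(K))}\le\E e^{s(f(g)-\E f(g))}\le e^{s^2R^2/2}.
\]
Markov's inequality with $s=t/R^2$ shows that $F\le w(K)+t$ with probability at least $1-e^{-t^2/(2R^2)}$. Insert this in (\ref{coupling}), and use $\alpha\ge\gamma_q$ and $w(K)\ge0$.
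\end{proof}

\subsection{Proof of Lemma \ref{lem_width}}

\begin{proof}
Let $r\ge1$; the case $\LL_0=0$ is in the appendix. Put $R=(\log N)^{-1/2}$. For every $\HH\in K_\diamond$ and every $\Z$,
\begin{equation}\label{split}
\ip{\Z}{\HH}=\ip{\PT\Z}{\HH}+\ip{\Z}{\PTo\HH}\le\max\big(\norm{\PT\Z}_\infty,\ \lambda\norm{\Z}\big).
\end{equation}
The right side is the maximum of the $d+n_3$ seminorms $|\ip{\Z}{\PT\eijk}|$ and $\lambda\norm{\bar Z^{(k)}}$. By Lemma \ref{lem_inc}(b) and (\ref{parseval}),
\begin{equation}\label{lip}
|\ip{\Z}{\PT\eijk}|\le\sqrt{2\theta}\,\norm{\Z}_F,\qquad
\lambda\norm{\bar Z^{(k)}}\le\frac{\norm{\Z}_F}{\sqrt{\none}} .
\end{equation}
By Lemma \ref{lem_inc}(c) and (\ref{theta}), each seminorm is thus at most $R\norm{\Z}_F$, and so is $R$-Lipschitz. Taking $\Z=\HH$ in (\ref{split}) gives $\norm{\HH}_F\le R$.

Now take $\Z=\G$, a tensor with independent standard normal entries. Clearly $\E|\ip{\G}{\PT\eijk}|\le1$. The real part of $\bar G^{(k)}$ has i.i.d.\ centered Gaussian entries of variance at most $n_3$, and so does the imaginary part. The triangle inequality and (G3) give
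\begin{equation}\label{slice}
\lambda\,\E\norm{\bar G^{(k)}}\le2\lambda\sqrt{n_3}\,(\sqrt{n_1}+\sqrt{n_2})\le4 .
\end{equation}
Since $d+n_3\le N^2+N\le N^3$, inequality (\ref{max}) yields $w(K_\diamond)\le4+R\sqrt{6\log N}<7$.
\end{proof}

\section{Conclusions and Future Work}\label{sec_con}

We derived the exact recovery guarantee of TRPCA from the single inequality (\ref{key}), and proved that inequality by conditioning a Gaussian tensor on the positions of its largest entries. The signs of the errors never enter the argument. The one remaining logarithm comes from the maximal inequality (\ref{max}).

As in \cite{Lu}, we have not tried to obtain a practical value of $\rho_s$. Our value is extremely small, because $\gamma_q$ grows only like $\sqrt{2\log q}$. It would be useful to find an equally short proof with a realistic constant, and to extend the argument to data with missing entries.

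\appendices

\section{Proof of Lemma \ref{lem_width} for the Zero Tensor}

Section \ref{sec_lem} used $r\ge1$ only to ensure that $\none\ge\log N$. So the only case left is $\LL_0=0$ with $n_3$ exponentially large in $\none$. The proof in \cite{Lu} does not reach this case, since its union bound over the Fourier slices also needs $\log n_3=O(\none)$. We include it so that the theorem has no exception. The tools are Maurey's sampling argument (see \cite{Carl}) and Dudley's chaining (see \cite[Chapter 8]{Ver}), both written out below.

\begin{proof}
Write $n=\none$, and let $C\ge1$ denote universal constants that may change from line to line. Note that $\lambda^2\le n/d$. Every $\HH\in K_\diamond$ now has $\norm{\HH}_1\le1$ and $\norm{\HH}_*\le\lambda$. Since $\norm{\eijk}=1$, we get $\norm{\HH}_\infty\le\lambda$. Hence $\norm{\HH}_F^2\le\lambda\le1/\log N$, which is the first claim.

The second bound in (\ref{lip}) and the bound (\ref{slice}) remain valid. With (\ref{max}) they give $w(K_\diamond)\le\lambda\E\norm{\G}\le4+\sqrt{2\log(n_3)/n}$. This is at most 8 if $d<n^7$, so assume $d\ge n^7$.

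\textit{Step 1: Approximation.} Fourier inversion writes $\HH\in K_\diamond$ as a linear combination of $2d$ fixed tensors, each a cosine or sine wave on one tube. The absolute values of the coefficients sum to at most
\[
\frac{\sqrt2}{n_3}\sum_k\norm{\bar H^{(k)}}_1\le\sqrt2\,n\norm{\HH}_*\le b:=\sqrt{2n^3/d}.
\]
So $\HH$ is the mean of a random tensor taking values in a fixed set of at most $4d$ tensors, all with entries in $[-b,b]$. For $1\le u\le d$, the average $\A$ of $u$ independent copies satisfies $\E\norm{\A-\HH}_4^4\le3d(2b)^4/u^2$. Thus some such average is within $Cn^{3/2}d^{-1/4}u^{-1/2}$ of $\HH$ in the $\ell_4$-norm. There are at most $\binom{4d+u}{u}\le(5ed/u)^u$ possible averages.

Assign one such average to each $\HH\in K_\diamond$, group the points by their averages, and choose a representative in each group. Let $\pi_u\HH\in K_\diamond$ be the representative of the group of $\HH$. H\"older's inequality $\norm{\cdot}_F\le\norm{\cdot}_1^{1/3}\norm{\cdot}_4^{2/3}$ gives
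\[
\norm{\HH-\pi_u\HH}_F\le\epsilon_u:=Cn\,d^{-1/6}u^{-1/3}.
\]
This also holds for $u=1/2$ with $\pi_{1/2}\HH=0$, because $\norm{\HH}_F\le(n/d)^{1/4}$.

\textit{Step 2: Chaining.} Let $s$ be the power of two with $d/(2n^7)<s\le d/n^7$. For $u=1,2,4,\dots,s$, the increment $\pi_u\HH-\pi_{u/2}\HH$ takes at most $(5ed/u)^{2u}$ values, each of Frobenius norm at most $3\epsilon_u$. Summing (\ref{max}) over these $u$, we obtain
\[
\E\sup_{\HH\in K_\diamond}\ip{\G}{\pi_s\HH}\le Cn\sum_u\Big(\frac ud\Big)^{1/6}\sqrt{\log\frac{5ed}{u}}\le Cn\Big(\frac sd\Big)^{1/7}\le C .
\]

\textit{Step 3: Remainder.} Write $\G=\G'+\G''$, where $\G''$ keeps exactly the Fourier slices with $\lambda\norm{\bar G^{(k)}}>5$. Both tensors are real, since conjugate slices have equal norms. By (\ref{lip}), (\ref{slice}) and (G1), each slice is kept with probability at most $e^{-n/2}$. Each entry of $\bar G^{(k)}$ has fourth absolute moment at most $3n_3^2$. The Cauchy--Schwarz inequality and (\ref{parseval}) then give $\E\norm{\G''}_F^2\le\sqrt3\,de^{-n/4}$.

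We have $\norm{\G'}\le5/\lambda$, $\norm{\HH-\pi_s\HH}_*\le2\lambda$ and $\epsilon_s\le Cn^4/\sqrt d$. Therefore
\[
\E\sup_{\HH\in K_\diamond}\ip{\G}{\HH-\pi_s\HH}\le10+\epsilon_s\,\E\norm{\G''}_F\le10+Cn^4e^{-n/8}\le C .
\]
Adding the bounds of Steps 2 and 3 gives $w(K_\diamond)\le C$.
\end{proof}

\end{document}
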